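# Factor Model Estimation Assisted by a Sparse Network with Strong Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the network assisted factor model, the loadings of $p$ units generate both a panel of length $T$ and a logistic latent space network. We study this model when $k$ of the $r$ factors have homophily of large strength $v$ and the others have effects of order one and of either sign. The network is then sparse and clustered, with degrees of order $d=pv^{-k/2}$. We assume sub-Gaussian errors that are independent across units, bounded degree effects, well spread loadings, and that $d$ and $v$ exceed a power of $\log p$. For $k\ge2$ and $r<T\le p$, the minimax mean squared error is of order $1/(T+dv)$ for the strongly homophilous loadings and $1/(T+d)$ for the others. Both rates are attained in polynomial time. In particular, when $k=2$, polylogarithmic degrees and $r+1$ periods give error $1/p$ for the first group. When $k<r$, $k\le3$ and $d\le p^{(4-k)/(4+k)}$, every estimator that takes the loading space from the network alone is inconsistent, however long the panel is.

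*Key words and phrases:* factor model, higher-order bias correction, Korn's inequality, latent space model, minimax rate, sparse network

## 1. Introduction

Factor models describe the co-movement of many series through a few common shocks. With principal components (Bai, 2003) or maximum likelihood (Bai and Li, 2012), each loading vector is learned from its own $T$ observations. Its mean squared error is therefore of order $1/T$, however many series there are.

Side information can remove this limit. Fan, Liao and Wang (2016) used observed covariates, and Yu et al. (2020) shrank the loadings along an observed network. Zhao, Fan and Zhang (2024) introduced the network assisted approximate factor model (NAAF), in which the loadings also serve as the latent positions of a network. For a diagonal error covariance and network effects of order one, they bounded the error by $(\log p/T)^{3/2}+\log^2p/(pT)+1/p$.

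Their theory requires bounded logits, so every unit is linked to a fixed fraction of the others. The usual way to allow sparsity is to lower all logits by a common intercept and keep the positions bounded (Ma, Ma and Yuan, 2020; Li et al., 2023). Such networks have vanishing clustering, and $d$ links carry information of order $d$. Networks based on industry or geography tend to be sparse for a different reason: units link only to units that resemble them. In the NAAF this corresponds to large eigenvalues of the homophily matrix.

In this paper, we determine how many periods such a network is worth, and whether the two data sets must be used jointly. Under the assumptions of Section 3, there are three contributions.

First, we find the minimax rates, without logarithmic factors, when $k\ge2$ factors are strongly homophilous and $T\le p$. For those factors the network is worth $d^{1-2/k}p^{2/k}$ periods. This is a power of $p$ even when $d$ is polylogarithmic.

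Second, we show that joint use can be necessary for consistency. Zhao, Fan and Zhang observed in simulations that their joint estimator beats a two-step estimator that first embeds the network. We give a regime in which the model is correctly specified, every such two-step estimator is inconsistent, and our estimator is consistent with $T$ fixed.

Third, we construct a polynomial-time estimator that combines local estimates across a graph of polynomial diameter without accumulating their bias.

The closest earlier work reconstructs geometric graphs. Arias-Castro et al. (2021) used graph distances, and Javanmard and Montanari (2013) assumed that noisy distances are observed. Dani et al. (2021) went below the connection radius for uniform points, a hard threshold and polynomial degrees. Huang, Jiradilok and Mossel (2026) treated soft graphs on manifolds, with errors that are a negative power of the degree. Gjorgjevski et al. (2024) obtained standard nonparametric rates for regression on such graphs in certain regimes. Here the distribution of the points and the degree effects are unknown, the latent metric may be indefinite, and the network alone may not determine the configuration.

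Several tools are borrowed. The pilot estimator combines neighborhood smoothing (Zhang, Levina and Zhu, 2017), shortest paths (Tenenbaum, de Silva and Langford, 2000) and the dyadic argument of John (1961). The global step uses an integral form of Korn's inequality (Reshetnyak, 1970) and is motivated by plate theory (Friesecke, James and Müller, 2006). Bias removal by high-order expansions and sample splitting appears in Robins et al. (2008), Koltchinskii and Li (2023) and Bonhomme, Jochmans and Weidner (2024). Our version has growing order and allows each fold its own nonlinear estimating equation.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The paper is theoretical and reports no numerical studies. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Model and Parameter Estimation

We observe a $p\times T$ panel
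$$Y=\mu\mathbf 1_T^\top+BF+\mathcal E,\qquad FF^\top=TI_r,\quad F\mathbf 1_T=0,\tag{2.1}$$
where $B=(b_1,\dots,b_p)^\top$ and the unobserved factors $F$ are treated as fixed. We also observe a symmetric adjacency matrix $A$ with zero diagonal and independent entries above it. With $\sigma$ the logistic function,
$$\Pr(A_{ij}=1)=P_{ij}=\sigma(\theta_{ij}),\qquad \theta_{ij}=\alpha_i+\alpha_j+b_i^\top\Omega b_j .$$
This is the NAAF. Putting $a_i=\alpha_i+b_i^\top\Omega b_i/2$ gives
$$\theta_{ij}=a_i+a_j-\tfrac12(b_i-b_j)^\top\Omega(b_i-b_j).\tag{2.2}$$

After rotating the factors, $\Omega=\operatorname{diag}(\Omega_1,\Omega_2)$ is diagonal. The block $\Omega_1$ has $k\ge1$ positive entries of order $v$, and $\Omega_2$ has $r-k\ge0$ entries of order one and of either sign. We split $B=(B_1,B_2)$, $b_i=(b_{i1},b_{i2})$ and the rows of $F$ accordingly, and call the two blocks *strong* and *ordinary*. Define
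$$N=\sqrt v,\qquad d=pN^{-k},\qquad \bar x_i=\Omega_1^{1/2}b_{i1},\qquad \bar z_i=(\bar x_i,b_{i2}).$$

The points $\bar z_i$ fill a plate of width $N$ and bounded thickness, and edges mostly join points at bounded distance. We learn the shape of each small patch of the plate from the network, and its tilt from the panel. We then reconstruct the whole plate and regress the panel on it.

### 2.2 Computing Algorithm

Let $\ell=\log p$ and $L=\lceil \ell/\log\ell\rceil$. The algorithm uses $r$, $k$, $d$ and the constant $C_0$ of Section 3. It does not use $\Omega$, its signs, or the distribution of the loadings. It returns zero if a step is undefined.

**Algorithm 1**

1. Center the rows of $Y$. Give each pair $\{i,j\}$ and each unit $i$ an independent label $f$. Labels $0,\dots,L$ have probability $\pi_f=1/(3L+3)$, and labels $L+1,L+2$ have probability $\pi_f=1/3$. *Fold $f$* consists of the entries of $A$ and the rows of $Y$ with label $f$.
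2. Compute a pilot configuration from fold $0$ (Section S.2), and cover it with overlapping patches.
3. For $f=1,\dots,L+1$, linearize the model at the pilot and fit it in each patch by least squares on fold $f$ (Section S.3).
4. Estimate the position and orientation of each patch from folds $1,\dots,L$, using formula (S.8).
5. Place the units within their patches using fold $L+1$ and formula (S.9). This gives strong coordinates $\widehat x_i$ and ordinary coordinates $\widehat w_i$.
6. Regress the rows of $Y$ in fold $L+2$ on $(1,\widehat x_i/N,\widehat w_i)$, and form fitted values for all units. Write their best rank-$r$ approximation as $\widehat B\widehat F$ with $\widehat F\widehat F^\top=TI_r$.

### 2.3 Benefits of Network

The following heuristics explain the results. A unit has about $d$ links, which locate it among its neighbors to within $d^{-1/2}$. Strong loadings are magnified by $N$ in the latent space, so the natural target for their squared error is $1/(dv)$.

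There are two obstacles. First, local estimates typically have bias of order $1/d$. Over $N$ consecutive patches this can add up to $N/d$, far above $d^{-1/2}$. Step 4 therefore removes the bias to order $L$.

Second, a thin plate can bend with almost no change in local distances, so the network barely sees the bending. A tilt in the ordinary directions is, however, visible in the $d$ panel rows of a single patch, even when $T$ is fixed. Thus the network controls stretching and the panel controls bending.

## 3. Theoretical Properties

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Throughout, $r$ and $C_0$ are fixed, $p\to\infty$ and $T\ge r+1$. Let $\gamma=\min(d,N)^{-1/(4r+4)}$.

**Assumption 1.** The matrix $\mathcal E$ has mean zero and is independent of $A$. Its rows $\mathcal E_i\in\mathbb R^T$ are independent, and $\mathbb E\exp(u^\top \mathcal E_i)\le\exp(C_0|u|^2)$ for all $u$.

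**Assumption 2.** The diagonal entries of $\Omega_1/v$, and the absolute values of those of $\Omega_2$, lie in $[1/C_0,C_0]$. Also, $|a_i|+|b_i|\le C_0$.

**Assumption 3.**

(1) The $\bar x_i$ lie in a convex set $\mathcal D$ that contains a ball of radius $N/C_0$. Every point of $\mathcal D$ is within $\gamma$ of some $\bar x_i$, and every unit ball contains at most $C_0d$ of them.

(2) For every $i$ and $t\in[\gamma,1]$, at least $dt^{r+1}/C_0$ units $j$ satisfy $|\bar z_j-\bar z_i|+|a_j-a_i|\le t$. We call them the *$t$-twins* of $i$.

(3) For every $y\in\mathcal D$, the outer products of the vectors $(1,\bar x_j-y,b_{j2})$ with $|\bar x_j-y|\le1/2$ sum to at least $(d/C_0)I_{r+1}$.

**Assumption 4.** $\min(d,v)\ge(\log p)^{C_1}$, where $C_1$ is a sufficiently large constant depending only on $r$ and $C_0$.

Assumption 1 allows heteroskedasticity and serial correlation, but not cross-sectional correlation. Assumption 3 is a deterministic condition on the spread of the units. By Chernoff's inequality, it holds with probability tending to one, for some $C_0$, if the $(a_i,b_{i1},b_{i2})$ are drawn independently from a density bounded above and away from zero on a product of convex bodies. That density need not be known or continuous. Under Assumptions 2 and 3, expected degrees are of order $d$.

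Let $\Xi$ be the set of models satisfying Assumptions 1–4. For an orthogonal $r\times r$ matrix $O$, write $O=(O_1,O_2)$, where $O_1$ has $k$ columns.

**Theorem 1.** *Algorithm 1 runs in time polynomial in $p$ and $T$. Uniformly over $\Xi$ and $T\ge r+1$, there is an orthogonal $O$ such that*
$$p^{-1}\|\widehat BO_1-B_1\|_F^2=O_p\Big(\frac1{dv}+\frac1p\Big),\qquad p^{-1}\|\widehat BO_2-B_2\|_F^2=O_p\Big(\frac1d\Big).$$
*If $k=r$, the second sentence of Assumption 1 may be replaced by the condition that the covariance matrix of each column of $\mathcal E$ has spectral norm at most $C_0$.*

Since $dv=pv^{1-k/2}$, the term $1/p$ matters only when $k=1$. For $k=2$ the strong loadings have error $O_p(1/p)$ at every admissible degree. The last sentence covers the approximate factor model when all factors are strongly homophilous.

For the lower bounds, let $C_0$ exceed a constant depending on $r$. They hold for any prescribed signs in $\Omega_2$. Put $v_1=v$ and $v_2=1$.

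**Theorem 2.** *Let $j=1$, or let $j=2$ and $k<r$. There is $c>0$ such that, for large $p$,*
$$\inf_{\widehat B}\sup_{\Xi}\Pr\Big\{\min_O p^{-1}\|\widehat BO_j-B_j\|_F^2\ge \frac{c}{T+dv_j}\Big\}\ge\frac12 .$$
*For estimators that use only $Y$, the same holds with threshold $c/T$.*

**Corollary 1.** *If $k\ge2$ and $r+1\le T\le p$, the minimax rates in probability over $\Xi$ are*
$$\frac1{T+d^{\,1-2/k}p^{2/k}}\ \text{ for } B_1,\qquad \frac1{T+d}\ \text{ for } B_2\ \text{ (when } k<r).$$
*Each is attained by Algorithm 1 when $T\le dv_j$, and by principal components otherwise.*

The two-step estimator of Zhao, Fan and Zhang (2024) confines the columns of $\widehat B$ to the span of $\mathbf 1_p$ and an $r$-dimensional embedding of the network. Our last result covers every such embedding.

**Proposition 1.** *Let $k<r$, and let $\mathcal V(A)\subset\mathbb R^p$ be any subspace of dimension at most $r+1$ computed from $A$. For large $p$ and every $T$, there is a model in $\Xi$ under which, with probability at least $1/2$, every matrix $B'$ with columns in $\mathcal V(A)$ satisfies*
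$$p^{-1}\|B'-B\|_F^2\ge c\min\{1,\ v^2/(pd)\}.$$

The right side is constant when $k\le3$ and $d\le p^{(4-k)/(4+k)}$. In that regime, with $T$ fixed, neither data set alone yields a consistent estimate of the loading space. By Theorem 1, the two together do.

## 4. Conclusion

Under Assumptions 1–4, a sparse network with strong homophily can replace polynomially many periods. When ordinary factors are also present, consistency may require the panel to take part in the embedding itself.

Several questions remain. We do not claim that the rate for $B_1$ is optimal when $k=1$. We have not treated cross-sectionally correlated errors when $k<r$, or eigenvalues of $\Omega$ of intermediate size. The exponent $C_1$ and the running time are not optimized, and Algorithm 1 is not offered as a practical method. Whether the penalized likelihood estimator attains the same rates is open.

## Supplementary Material

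### S.1 Notation

Put $\varrho=\ell^{-5}$ and $\epsilon=\ell^{-8}$. Positive constants $c,C$ depend only on $r$ and $C_0$. A quantity is *negligible* if it is at most $C\ell^C\gamma^c$. We choose $C_1$ last, so that all negligible quantities below are smaller than $\epsilon$.

Random bounds hold with probability tending to one, simultaneously over units, pairs, patches and folds, by union bounds over polynomially many events. Centering preserves Assumption 1, so we take $\mu=0$. If $k=r$, all objects of the ordinary block are empty and $Y$ is not used before Step 6.

### S.2 The Pilot

**Lemma 1.** *From fold $0$ one can compute, in polynomial time, $a_i^0,x_i^0,w_i^0$, a symmetric $S^0$, and $\widehat F_2$ with $\widehat F_2\widehat F_2^\top=TI_{r-k}$, with the following properties. Put $w_i=\widehat F_2F^\top b_i/T$. There are an affine function $x_i\in\mathbb R^k$ of $b_i$ and a symmetric $S$, with $\|S\|_2+\|S^{-1}\|_2\le C$, such that*
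$$(b_i-b_j)^\top\Omega(b_i-b_j)=|x_i-x_j|^2+(w_i-w_j)^\top S(w_i-w_j),\tag{S.1}$$
$$|a_i^0-a_i|+|w_i^0-w_i|+\|S^0-S\|_2\le\epsilon,\qquad |x_i^0-x_j^0-(x_i-x_j)|\le\epsilon(1+|x_i-x_j|).\tag{S.2}$$
*Up to negligible errors, $x_i$ is a rigid image of $\bar x_i$ and $w_i$ is an orthogonal image of $b_{i2}$. As an affine function of $(x_i,w_i)$, $b_{i1}$ has slopes $O(1/N)$, while $b_{i2}$ has slope $O(1/N)$ in $x_i$ and $O(1)$ in $w_i$.*

*Proof.* (a) *Edge probabilities.* Define $P_{ii}$ by (2.2) as well. Let $A^0$ equal $A/\pi_0$ on fold $0$ and zero elsewhere. The row sums of $P$ are $O(d)$, so the matrix and scalar Bernstein inequalities give
$$\|A^0-P\|_2\le C\ell\sqrt d,\qquad \max_{i\ne l}|\{(A^0)^2-P^2\}_{il}|\le C\ell^2\sqrt d .$$
The rows of $P$ belonging to $t$-twins differ by $O(t)$ entrywise and by $O(td)$ in $\ell_1$ norm. Hence, for a large constant $C$, the set
$$\mathcal U_i=\Big\{j:\max_{l\ne i,j}|\{(A^0)^2\}_{il}-\{(A^0)^2\}_{jl}|\le C\gamma d\Big\}$$
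contains the $\gamma$-twins of $i$. In particular, $|\mathcal U_i|\ge cd^{3/4}$.

Let $j\in\mathcal U_i$. Taking $l$ to be a $\gamma$-twin of $i$, and then of $j$, gives $|P_{i\cdot}-P_{j\cdot}|^2\le C\gamma d$. Suppose that $|P_{il}-P_{jl}|=g\ge C\gamma$ for some $l$. The difference is then at least $g/2$ on all $cg$-twins of $l$, so $g^{r+3}\le C\gamma$. Therefore the mean of $A^0$ over $\mathcal U_i\times\mathcal U_j$ estimates $P_{ij}$ within $C\gamma^{1/(r+3)}+C\ell d^{-1/4}$, for all $i,j$.

(b) *Local coordinates.* Taking logits gives $a_i$ with negligible error. It does the same for
$$q_{ij}=\theta_{ii}+\theta_{jj}-2\theta_{ij}=(b_i-b_j)^\top\Omega(b_i-b_j)$$
whenever $|\bar x_i-\bar x_j|$ is bounded. Thresholding the estimated probabilities gives sets $\mathcal W_i$ that contain all $j$ with $|\bar x_j-\bar x_i|\le4$, and only $j$ with $|\bar x_j-\bar x_i|\le C$.

On $\mathcal W_i$, double centering of $-q/2$ gives the Gram matrix of the centered $\bar z_j$ for the form $\operatorname{diag}(I_k,\Omega_2)$. By Assumption 3(3), it has $r$ nonzero eigenvalues, all of order $d$ in absolute value. Take the $r$ leading eigenvectors of its estimate, scaled by $\sqrt d$. By the eigenvector equation, their rows equal a well conditioned affine image of $\bar z_j$, up to a uniformly negligible error. The eigenvalues give the quadratic form in these coordinates.

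(c) *Ordinary block.* Regress the fold-$0$ rows of $Y/\sqrt T$ in $\mathcal W_i$ on these coordinates and an intercept. The noise in each fitted value has norm at most $C\{(T+\ell)/(T\pi_0d)\}^{1/2}$. Thus the fitted values estimate $F^\top b_j/\sqrt T$ with negligible error, for all $j\in\mathcal W_i$.

On $\mathcal W_1$, $b_{j1}$ varies by $O(1/N)$ and $b_{j2}$ has a well conditioned covariance. The leading $r-k$ principal directions of the fitted values there define $\widehat F_2/\sqrt T$, which is negligibly far from an orthogonal image of $F_2/\sqrt T$. Projecting the fitted values on these directions gives $w_i^0$.

It follows that $w_i=H_0(b_{i2}+H_1\bar x_i)$, where $H_0$ is negligibly far from orthogonal and $NH_1$ is negligible. Substitute $b_{i2}=H_0^{-1}w_i-H_1\bar x_i$ in the quadratic form, and complete the square in $\bar x_i$. This gives (S.1), with $x_i=\bar x_i+O(1/N)$ and the stated slopes.

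If the form has matrix $Q$ in some coordinates, and $w$ has slope $K_2$ in them, then $S=(K_2Q^{-1}K_2^\top)^{-1}$. Inserting the estimates from $\mathcal W_1$ gives $S^0$. Now (S.1) yields $|x_i-x_j|$ for $j\in\mathcal W_i$, with error at most a known negligible number $\eta\ge\gamma$.

(d) *Strong block.* Add $\eta$ to each of these estimates and compute shortest paths. No path is shorter than the true distance. Following a segment of $\mathcal D$ in steps of about unit length shows that the excess is at most $C\eta(1+|x_i-x_j|)$.

For dyadic $R\in[1,CN]$, consider the units within estimated distance $R$ of $i$. By convexity and Assumption 3, they number of order $dR^k$ and have covariance of order $R^2I_k$. As in (b), classical scaling recovers them up to a rigid motion, with uniform error $C\eta R$.

Start from one such chart containing all units. For each $i$, align the chart at scale $R$ with the chart at scale $2R$ by Procrustes analysis, working downward. Each of the $O(\ell)$ alignments adds at most $C\eta$ to the error in orientation. Reading $x_j-x_i$ from the smallest chart around $i$ that contains $j$ gives it within $C\ell\eta(1+|x_i-x_j|)$, in one common frame.

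Rotate the $x_i$ into that frame. Let $x^0$ match all the estimated differences coordinatewise, within a constant multiple of this tolerance evaluated at the path distances. This linear program is feasible because $x$ solves it, and every solution satisfies (S.2). ∎

### S.3 Local Estimating Equations

Let $\mathcal N$ be a maximal 1-separated subset of $\{x_i^0\}$. For $n\in\mathcal N$, define the patch $V_n=\{i:|x_i^0-n|\le4\}$. Then $|V_n|\asymp d$, $|\mathcal N|\asymp p/d$, and each unit belongs to boundedly many patches.

Fix a patch, and put $\zeta_i=(x_i^0-n,w_i^0)$ and $\xi_i=(1,\zeta_i)$. By Assumption 3(3), $d^{-1}\sum_i\xi_i\xi_i^\top\asymp I$. Write $I_r=(\iota_1,\iota_2)$, where $\iota_1$ has $k$ columns, and define
$$\Sigma=\operatorname{diag}(I_k,S),\qquad \Sigma^0=\operatorname{diag}(I_k,S^0),\qquad \theta^0_{ij}=a_i^0+a_j^0-\tfrac12(\zeta_i-\zeta_j)^\top\Sigma^0(\zeta_i-\zeta_j).$$
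Regressing $z_i=(x_i,w_i)$ on $\xi_i$ gives
$$z_i=z+K(\zeta_i+u_i),\qquad \sum_iu_i\xi_i^\top=0,\qquad K=I+O(\epsilon).$$
Put $\Gamma=K^\top\Sigma K-\Sigma^0$, $m=\iota_2^\top z$ and $M=\iota_2^\top(K-I)$. By (2.2) and (S.1), there are $\beta_i=O(\epsilon)$ such that
$$\begin{aligned}\theta_{ij}&=\theta^0_{ij}+\beta_i+\beta_j+(\zeta_i+u_i)^\top(\Sigma^0+\Gamma)(\zeta_j+u_j)-\zeta_i^\top\Sigma^0\zeta_j,\\ w_i&=m+(\iota_2^\top+M)(\zeta_i+u_i).\end{aligned}\tag{S.3}$$

Let $\delta$ collect $(\beta,u,\Gamma,m,M)$ over all patches. It ranges over the linear space defined by $\sum_i u_i\xi_i^\top=0$ and $\Gamma=\Gamma^\top$, with no compatibility imposed between patches. The true value $\delta^*$ has $\|\delta^*\|_\infty\le C\epsilon$, and rigid motions of the $x_i$ do not change it.

We allow complex $\delta$, with unconjugated transposes, and write $\mathbb B_\rho=\{\|\delta\|_\infty<\rho\}$. For $s\in[0,1]$, let
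$$\|\delta\|_{(s)}^2=\sum_{n\in\mathcal N}\Big\{d^{-1}\sum_{i\in V_n}(|\beta_i|^2+|u_i|^2)+\|\Gamma\|_F^2+s^2|m|^2+s^2\|M\|_F^2\Big\}.$$

Define the transformed data
$$\widetilde A_{ij}=\frac{A_{ij}-\sigma(\theta_{ij}^0)}{\sigma'(\theta^0_{ij})},\qquad \widetilde Y_i=\widehat F_2Y_{i\cdot}^\top/T-w_i^0 .$$
By (S.3), their means are known holomorphic functions of $\delta$ that vanish at zero. Their linear parts are, respectively,
$$\beta_i+\beta_j+u_i^\top\Sigma^0\zeta_j+\zeta_i^\top\Sigma^0u_j+\zeta_i^\top\Gamma\zeta_j\qquad\text{and}\qquad m+M\zeta_i+\iota_2^\top u_i .\tag{S.4}$$
In each patch, fit the first expression to $\widetilde A$ by least squares on fold $f$. Insert the fitted $u$ in the second, and fit $(m,M)$ to $\widetilde Y$ on fold $f$. Let $h_f$ collect the results.

**Lemma 2.** *Given the labels and fold $0$, the vectors $h_1,\dots,h_{L+1}$ are independent. There are known holomorphic maps $R_f$ on $\mathbb B_\varrho$, with $R_f(0)=0$, such that the following hold.*

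*(i) $\mathbb Eh_f=\delta^*+R_f(\delta^*)$. On $\mathbb B_\varrho$, the derivative $DR_f$ has operator norm at most $1/2$ for $\|\cdot\|_\infty$ and for every $\|\cdot\|_{(s)}$.*

*(ii) If $\Lambda$ is linear and $|\Lambda\nu|\le\|\nu\|_{(s)}$ for all $\nu$, then $\Lambda(h_f-\mathbb Eh_f)$ is sub-Gaussian with scale $C\pi_f^{-2}(d^{-1}+sd^{-1/2})$. Each centered coordinate of $h_f$ has scale $C\pi_f^{-2}d^{-1/2}$, and $\|h_f\|_\infty\le C\epsilon$.*

*Proof.* The first expression in (S.4) equals $g_i^\top\xi_j+\xi_i^\top g_j$, where $g_i=(\beta_i,\Sigma^0u_i+\Gamma\zeta_i/2)$. The field $g$ and the parameter $(\beta,u,\Gamma)$ have equivalent maximum norms and equivalent root mean square (rms) norms.

Write $g_i=g_i^\perp+Q\xi_i$, with $g^\perp$ orthogonal to the regressors $\xi$. The admissible fields are those for which the last $r$ rows of $Q$ have zero intercept and symmetric slope. Then $\|Q\|_F\le C\|Q+Q^\top\|_F$, so
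$$\sum_{i,j}(g_i^\top\xi_j+\xi_i^\top g_j)^2=2\sum_{i,j}(\xi_j^\top g_i^\perp)^2+\sum_{i,j}\{\xi_i^\top(Q+Q^\top)\xi_j\}^2\ge cd\sum_i|g_i|^2 .$$

Let $\lambda_{ij}$ be $\pi_f^{-1}$ times the indicator that $\{i,j\}$ has label $f$, and let $\Phi_i=d^{-1}\sum_j\lambda_{ij}\xi_j\xi_j^\top$. Fold $0$ removes an $o(1)$ fraction of each row. Given fold $0$, the other labels are independent. Bernstein's inequalities therefore give $\|\lambda-\mathbf 1\mathbf 1^\top\|_2=o(d)$ and $\Phi_i=d^{-1}\sum_j\xi_j\xi_j^\top+o(1)$. Hence
$$\frac1{2d}\sum_{i,j}\lambda_{ij}(g_i^\top\xi_j+\xi_i^\top g_j)^2=\sum_ig_i^\top\Phi_ig_i+\frac1d\sum_{i,j}\lambda_{ij}\operatorname{tr}(g_i\xi_i^\top g_j\xi_j^\top)\ge c\sum_i|g_i|^2 .$$
For any input $\widetilde A$, the least squares solution thus satisfies $\operatorname{rms}(g)\le C\pi_f^{-1}\operatorname{rms}(\widetilde A)$.

The normal equations say that the field
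$$\Phi_ig_i+d^{-1}\sum_j\lambda_{ij}\xi_j(\xi_i^\top g_j-\widetilde A_{ij})$$
is orthogonal to all admissible fields. It is therefore linear in $\xi_i$, and its maximum is bounded by a multiple of its rms. Solving for $g_i$ gives $\max_i|g_i|\le C\pi_f^{-2}\max|\widetilde A_{ij}|$.

The second regression has bounded dimension and a Gram matrix of order $\pi_fd$. Hence the linear map from the data to $h_f$ has norm at most $C\pi_f^{-2}$ between maximum norms, and
$$\|h_f\|_{(s)}\le C\pi_f^{-2}\big(d^{-1}\|\widetilde A\|_F+sd^{-1/2}\|\widetilde Y\|_F\big).\tag{S.5}$$

This map returns $\delta$ when applied to (S.4). Define $R_f(\delta)$ by applying it to the nonlinear remainders of the means. On $\mathbb B_\varrho$ these remainders have derivatives $O(\varrho)$, and the remainder for $\widetilde A$ does not involve $(m,M)$. So $DR_f$ has norm $O(\ell^2\varrho)$ in every stated norm, which proves (i).

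The centered data are independent and sub-Gaussian with bounded scale, so (S.5) gives the first claim of (ii). For single coordinates, use $s=0$ for $(\beta,u,\Gamma)$ and $s=1$ for $(m,M)$. A union bound gives the last claim. ∎

### S.4 From Local Parameters to Positions

Center both $\{x_i^0\}$ and $\{x_i\}$ at their means, and move $\mathcal D$ along with the $x_i$. A fixed fraction of the units lies in the ball concentric with that of Assumption 3(1) and of half its radius. By convexity, $\mathcal D$ then contains $2\mathcal B$, where $\mathcal B$ is a ball about the origin with known radius $cN$. Define
$$\mathcal O=\bigcup_i\operatorname{conv}(\{x_i^0\}\cup\mathcal B).$$
If $y\in\mathcal O$ and $t\in[0,1]$, then $(1-t)y+t\mathcal B\subset\mathcal O$.

We claim that every $y\in\mathcal O$ is within $C\epsilon$ of a pilot point. Write $y=(1-t)x_i^0+ty'$ with $y'\in\mathcal B$. Put $g_j=x_j-x_j^0$, so that $|g_j|\le C\epsilon N$. Every point of $\mathcal B'=(1-t)x_i+2t\mathcal B$ is within $\epsilon$ of some $x_j$. Among the units with $x_j$ within $\epsilon$ of $\mathcal B'$, choose one that minimizes $\rho=|x_j^0-y|$. By (S.2), the point
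$$y+g_j=(1-t)x_i+ty'+tg_i+(g_j-g_i)$$
is within $C\epsilon$ of $\mathcal B'$. Hence an eligible unit $l$ has $|x_l-y-g_j|\le C\epsilon$, and so $|x_l-x_j|\le\rho+C\epsilon$. Minimality and (S.2) give $\rho\le|x_l^0-y|\le C\epsilon+\epsilon\rho$, which proves the claim.

For $y$ near $\mathcal O$, let $\omega_i(y)$ be the intercept weights of a kernel regression on $(1,x_i^0-y,w_i^0)$. The kernel is a smooth nonnegative function of $x_i^0-y$, positive on the closed unit ball and supported in the ball of radius 2. By the claim and Assumption 3(3), the weights and their first two derivatives are $O(1/d)$. Moreover,
$$\sum_i\omega_i(y)\,(1,x_i^0,w_i^0)=(1,y,0).$$
Define $X(y)=\sum_i\omega_i(y)x_i$ and $G^*=\nabla X-I$. Then $G^*=O(\epsilon)$, and its derivative is bounded.

Let $\phi$ be a fixed smooth probability density rescaled to have support in $\mathcal B$. By polar decomposition, we may translate the $x_i$, and rotate them by $I+O(\epsilon)$, so that $\int\phi\,G^*$ is symmetric and $\int\phi(y)\{X(y)-y\}\,dy=0$. We keep this normalization from now on.

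For a function $\Psi$ holomorphic on $\mathbb B_\rho$, define
$$[\Psi]_\rho=\sup\{|D\Psi(\delta)\nu|:\ \delta\in\mathbb B_\rho,\ \|\nu\|_{(\varrho)}\le1\}.$$
Let $\kappa=\ell$ if $k\ge2$, and $\kappa=\sqrt N$ if $k=1$.

**Lemma 3.** *For each $n\in\mathcal N$ there are known holomorphic functions $\mathbf X_n$ and $\mathbf G_n$ on $\mathbb B_\varrho$ such that*
$$|\mathbf X_n(\delta^*)-X(n)|+|\mathbf G_n(\delta^*)-\nabla X(n)|\le p^{-1},\qquad [\mathbf G_n]_\varrho\le C\ell,\qquad[\mathbf X_n]_\varrho\le C\ell\kappa .$$

*Proof.* (a) *The local metric.* Divide $\mathcal O$ into cells according to the nearest point of $\mathcal N$. For a matrix field $G$, let $\|G\|_\dagger^2$ be the sum over cells of $\sup|G|^2$. For $y$ in the cell of $n$, use the parameters of $V_n$ to define
$$H(y)=\iota_1+\sum_iu_i\nabla\omega_i(y)^\top,\qquad K_2=\iota_2^\top+M,$$
$$\Delta=\Sigma^0+\Gamma-K_2^\top\{K_2(\Sigma^0+\Gamma)^{-1}K_2^\top\}^{-1}K_2,\qquad E(\delta;y)=\tfrac12\{H(y)^\top\Delta H(y)-I_k\}.$$
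At $\delta^*$, the inverse of the matrix in braces in $\Delta$ is $S$. With $K_1=\iota_1^\top K$, we then have $\Delta=K_1^\top K_1$ and $\nabla X=K_1H$. Writing $\operatorname{sym}$ for the symmetric part, we obtain
$$\operatorname{sym}G^*=E(\delta^*)-\tfrac12G^{*\top}G^* .\tag{S.6}$$

Since $E(0)=0$, we have $\|E(\delta)\|_\infty\le C\varrho$ on $\mathbb B_\varrho$. The parameter $m$ does not enter $E$. The parameter $M$ enters only through a term with two factors $K_2H=O(\varrho)$. Therefore
$$\|DE(\delta)\nu\|_\dagger\le C\|\nu\|_{(\varrho)}.$$
Thus the panel noise reaches the metric only with the small factor $\varrho$.

(b) *Korn's formula.* In this step $i,j,l$ index coordinates. Let $U$ be a smooth map, $G_{ij}=\partial_jU_i$ and $e=\operatorname{sym}G$. Then
$$\partial_lG_{ij}=\partial_le_{ij}+\partial_je_{il}-\partial_ie_{jl}.$$
Put $y_t=y+t(y'-y)$, $\psi_l(y')=\phi(y')(y'-y)_l$ and $t_0=p^{-4}$. Define
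$$(\mathcal Ke)_{ij}(y)=\int\phi\, e_{ij}+\int_{t_0}^1\frac{dt}t\sum_l\int\big\{\partial_l\psi_l\,e_{ij}(y_t)+\partial_j\psi_l\,e_{il}(y_t)-\partial_i\psi_l\,e_{jl}(y_t)\big\}\,dy',$$
$$(\mathcal IG)(y)=\int_0^1\!\!\int\phi(y')G(y_t)(y-y')\,dy'\,dt .$$
Differentiate $\int\phi(y')G(y_t)\,dy'$ in $t$, use the identity for $\partial_lG_{ij}$, and integrate by parts in $y'$. When $\int\phi\, G$ is symmetric, this gives $\mathcal Ke(y)=\int\phi(y')G(y_{t_0})\,dy'$. Under our normalization,
$$G^*=\mathcal K(\operatorname{sym}G^*)+O(t_0N),\qquad X(y)=y+\mathcal IG^*(y).\tag{S.7}$$

Let $\mathcal A_tG(y)$ be the mean of $|G|$ over $(1-t)y+t\mathcal B$. This ball lies within $CtN$ of $y$, and each cell takes up at most a fraction $C(1+tN)^{-k}$ of it. At most $C(1+tN)^k$ cells lie within distance $CtN$ of a given cell. Schur's test and the Cauchy–Schwarz inequality give
$$\|\mathcal A_tG\|_\dagger\le C\|G\|_\dagger,\qquad \|\mathcal A_tG\|_\infty\le C(1+tN)^{-k/2}\|G\|_\dagger .$$
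Since $\phi$ and $\nabla\psi_l$ are $O(N^{-k})$, the operator $\mathcal K$ has norm at most $C\ell$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_\dagger$. Also,
$$\|\mathcal IG\|_\infty\le CN\int_0^1(1+tN)^{-k/2}\,dt\ \|G\|_\dagger\le C\kappa\|G\|_\dagger .$$

(c) *Solving for the gradient.* Because $\ell^2\varrho\to0$, the map
$$G\mapsto\mathcal K\{E(\delta)-\tfrac12G^\top G\}$$
is a contraction on $\{\|G\|_\infty\le C\ell\varrho\}$. Its fixed point $G(\delta)$ is a uniform limit of holomorphic iterates, so it is holomorphic in $\delta$. Differentiating the fixed point equation gives
$$\|DG\,\nu\|_\dagger\le C\ell\|\nu\|_{(\varrho)}+C\ell^2\varrho\|DG\,\nu\|_\dagger,$$
and hence $\|DG\,\nu\|_\dagger\le C\ell\|\nu\|_{(\varrho)}$.

By (S.6) and (S.7), $G^*$ solves the equation at $\delta^*$ up to $O(t_0N)$. So it is within $O(t_0N)$ of $G(\delta^*)$. Take $\mathbf G_n(\delta)=I+G(\delta)(n)$ and $\mathbf X_n(\delta)=n+\mathcal IG(\delta)(n)$, and note that $t_0N^2\le p^{-2}$. ∎

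### S.5 Removing the Bias

Write $\bar D\Psi(\delta)=\int_0^1D\Psi(t\delta)\,dt$ and $J_f(\delta)=\{I+\bar DR_f(\delta)\}^{-1}$. By Lemma 2(i), $J_f$ has norm at most 2 in all our norms, and $J_f(\delta^*)\mathbb Eh_f=\delta^*$. For a known holomorphic $\Psi$, define
$$\Psi_0=\Psi,\qquad \Psi_f(\delta)=\bar D\Psi_{f-1}(\delta)J_f(\delta)h_f,\qquad \widehat\Psi=\sum_{f=0}^L\Psi_f(0).\tag{S.8}$$

**Lemma 4.** *Simultaneously for all coordinates $\Psi$ of all $\mathbf X_n$ and $\mathbf G_n$,*
$$|\widehat\Psi-\Psi(\delta^*)|\le[\Psi]_\varrho\,\ell^{-2}d^{-1/2}.$$

*Proof.* Let $\rho_f=\varrho\{1-f/(2L)\}$. Fix $\delta\in\mathbb B_{\rho_f}$ and put $\chi=J_f(\delta)h_f$. Then
$$D\Psi_f(\delta)\nu=\int_0^1tD^2\Psi_{f-1}(t\delta)[\nu,\chi]\,dt-\bar D\Psi_{f-1}(\delta)J_f(\delta)\int_0^1tD^2R_f(t\delta)[\nu,\chi]\,dt .$$
Apply Cauchy's estimate to $D\Psi_{f-1}\nu$ and to $DR_f\nu$ along the complex line with direction $\chi$. Since $\rho_{f-1}-\rho_f=\varrho/(2L)$ and $\|\chi\|_\infty\le C\epsilon$, we obtain
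$$[\Psi_f]_{\rho_f}\le \frac{CL\epsilon}{\varrho}\,[\Psi_{f-1}]_{\rho_{f-1}}\le\ell^{-1}[\Psi_{f-1}]_{\rho_{f-1}}.$$

Put $\Lambda_f=\bar D\Psi_{f-1}(\delta^*)J_f(\delta^*)$. Then
$$\Lambda_fh_f=\Psi_f(\delta^*),\qquad \Lambda_f\mathbb Eh_f=\Psi_{f-1}(\delta^*)-\Psi_{f-1}(0).$$
Summing over $f$ gives the exact identity
$$\widehat\Psi-\Psi(\delta^*)=\sum_{f=1}^L\Lambda_f(h_f-\mathbb Eh_f)+\Psi_L(0)-\Psi_L(\delta^*).$$

The functional $\Lambda_f$ depends only on the labels and earlier folds, and $|\Lambda_f\nu|\le2\ell^{1-f}[\Psi]_\varrho\|\nu\|_{(\varrho)}$. Apply Lemma 2(ii) conditionally on those folds. The sum is then at most
$$C[\Psi]_\varrho\,\ell^{5/2}(d^{-1}+\varrho d^{-1/2})\le C[\Psi]_\varrho\,\ell^{-5/2}d^{-1/2}.$$
Since $\ell^L\ge p$, the last difference is at most $\ell^{-L}[\Psi]_\varrho\|\delta^*\|_{(\varrho)}\le[\Psi]_\varrho(pd)^{-1/2}$. ∎

### S.6 Proof of Theorem 1

*Placing the units.* Let $\widetilde\delta\in\mathbb B_{\varrho/2}$ solve $\delta+R_{L+1}(\delta)=h_{L+1}$. It exists by contraction. Since $\pi_{L+1}=1/3$, Lemma 2 gives
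$$\|\widetilde\delta-\delta^*\|_{(1)}^2\le4\|h_{L+1}-\mathbb Eh_{L+1}\|_{(1)}^2=O_p(|\mathcal N|/d).$$

Let $n$ be the point of $\mathcal N$ nearest to $x_i^0$. At $\delta^*$ we have $\nabla X^\top K_1=H^\top\Delta$, and also $\sum_j\omega_j(n)\zeta_j=0$. Hence
$$\begin{aligned}x_i&=X(n)+\nabla X(n)^{-\top}H(n)^\top\Delta\Big\{\zeta_i+u_i-\sum_j\omega_j(n)u_j\Big\},\\ w_i&=m+K_2(\zeta_i+u_i).\end{aligned}\tag{S.9}$$
Define $(\widehat x_i,\widehat w_i)$ by substituting $\widehat{\mathbf X}_n$ for $X(n)$, $\widehat{\mathbf G}_n$ for $\nabla X(n)$, and $\widetilde\delta$ elsewhere.

By Lemmas 3 and 4, the errors of $\widehat{\mathbf X}_n$ and $\widehat{\mathbf G}_n$ are at most $C\kappa\ell^{-1}d^{-1/2}$ and $Cd^{-1/2}$. The right sides of (S.9) have bounded derivatives, so $\widetilde\delta$ contributes $O_p(|\mathcal N|)=O_p(p/d)$ to the sum of squared errors. Thus
$$\frac1p\sum_i|\widehat w_i-w_i|^2=O_p\Big(\frac1d\Big),\qquad \frac1{pN^2}\sum_i|\widehat x_i-x_i|^2=O_p\Big(\frac1{dv}+\frac1p\Big).\tag{S.10}$$
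For $k=1$ we used $\kappa^2/(dN^2)=1/p$.

*The final regression.* Let $\widehat Z$ have rows $(1,\widehat x_i/N,\widehat w_i)$, and let $W$ be the diagonal indicator matrix of the units in fold $L+2$. The fitted values are $\Pi Y$, where
$$\Pi=\widehat Z(\widehat Z^\top W\widehat Z)^{-1}\widehat Z^\top W.$$
The true regressors $(1,x_i/N,w_i)$ are bounded and have Gram matrix of order $pI$. Indeed, $x_i/N$ is nondegenerate globally, and $w_i$ is nondegenerate within each patch, where $x_i/N$ is almost constant. The same order holds on a random third of the units. By (S.10), $\|\Pi\|_2=O_p(1)$.

Since $\Pi\widehat Z=\widehat Z$, (S.10) and the slopes in Lemma 1 give
$$p^{-1}\|\Pi B_1-B_1\|_F^2=O_p\{1/(dv)+1/p\},\qquad p^{-1}\|\Pi B_2-B_2\|_F^2=O_p(1/d).$$
Given the labels, $\Pi$ is independent of the rows of $\mathcal E$ that it uses, and it has rank $r+1$. So $\|\Pi\mathcal E\|_F^2=O_p(T)$. When $k=r$, $\Pi$ is independent of all of $\mathcal E$, and this bound needs only the stated covariance condition.

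Because $\|F\widehat F^\top/T\|_2\le1$, von Neumann's trace inequality gives, for every $p\times r$ matrix $B'$,
$$\min_O\|\widehat BO-B'\|_F^2\le T^{-1}\|\widehat B\widehat F-B'F\|_F^2.\tag{S.11}$$
For $B'=\Pi B$, the right side is at most $4\|\Pi\mathcal E\|_F^2/T=O_p(1)$. The triangle inequality gives both rates, with the same $O$.

*Running time.* Only (S.8) needs comment. Replace the fields in Lemma 3 by fields that are constant on a partition of mesh $p^{-C}$. The operator bounds are unchanged, and the added error in (S.7) is $O(p^{-3})$, so the proof still applies.

Compute in the commutative algebra generated by $\tau_1,\dots,\tau_L$ with $\tau_j^2=0$, which has dimension $2^L$. Let $\delta$ be a nilpotent argument not involving $\tau_f$. Then $\Psi_f(\delta)$ is the coefficient of $\tau_f$ in
$$\int_0^1\Psi_{f-1}\{t\delta+\tau_fJ_f(\delta)h_f\}\,dt.$$
The integrand is a polynomial in $t$ of degree less than $L$, so quadrature with $L$ nodes is exact. The recursion needs $O(L^{L+1})=p^{O(1)}$ evaluations at nilpotent arguments. At such arguments, all power series and the iteration for $G$ terminate after $L$ steps. ∎

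### S.7 Proofs of Theorem 2, Corollary 1 and Proposition 1

Take standard Gaussian errors, any admissible $F$, $a_i=0$, $\Omega_1=vI_k$, and $\Omega_2$ with diagonal entries $\pm1$. Draw the $b_i$ uniformly from $[0,1]^r$. By Chernoff's inequality and a covering argument, some realization $B^\circ$ satisfies Assumption 3 with $\gamma/2$ in place of $\gamma$ and radius $1/4$ in part (3). Fix it. The perturbations below then stay in $\Xi$ when $C_0$ is large, after slightly enlarging $\mathcal D$.

We use that the Kullback–Leibler divergence between Bernoulli laws with logits $\theta$ and $\theta'$ is at most $(\theta-\theta')^2\max_{[\theta,\theta']}\sigma'/2$.

*Proof of Theorem 2.* Choose a column $b^\circ$ of block $j$. Replace it by $b^\circ+\tau\varepsilon$, where $\varepsilon$ is uniform on $\{-1,1\}^p$ and $\tau^2=c_0/(T+dv_j)$.

Flipping $\varepsilon_i$ changes $\theta_{il}$ by at most $C\tau\sqrt{v_j}(1+|\bar x_i-\bar x_l|)$. On the interval between the two logits, $\sigma'\le C\exp(-|\bar x_i-\bar x_l|^2/4)$. The divergence between the two data laws is therefore at most $C\tau^2(T+dv_j)=Cc_0$. Since the signs are independent, the mutual information satisfies
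$$I(\varepsilon;Y,A)\le\sum_iI(\varepsilon_i;Y,A\mid\varepsilon_{-i})\le Cc_0p .$$

If the loss is less than $\tau^2/2$, then $\varepsilon$ is within $\sqrt{p/2}$ of the span of $b^\circ$ and the columns of $\widehat B$. For a fixed subspace of dimension at most $r+1$, Hoeffding's inequality bounds the probability of this event by $q=2(r+1)e^{-p/(4r+4)}$. By Fano's inequality, the probability for a data-dependent subspace is at most
$$\frac{Cc_0p+\log2}{\log(1/q)},$$
which is below $1/2$ for small $c_0$. If $A$ is not used, the same argument applies with $\tau^2=c_0/T$, once the perturbed models are kept in $\Xi$. We arrange this as follows.

Choose $\tau\asymp\sqrt{c_0/T}$ so that $1/(4\tau)$ is an integer, and divide $[0,1]$ into intervals of length $4\tau$. A uniform variable on $[0,1]$ can be written as $b_i^\circ+\tau\varepsilon_i$, where $b_i^\circ$ is uniform on the middle halves of these intervals and $\varepsilon_i$ is an independent sign. Draw the chosen column in this way and the other columns uniformly, and reveal everything except $\varepsilon$ to the estimator. The resulting $b_i$ are independent and uniform on the cube, so the model lies in $\Xi$ with probability $1-o(1)$. Conditionally on what is revealed, the Fano bound applies with information at most $CpT\tau^2$. For small $c_0$ it is below $1/4$, which proves the claim. ∎

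*Proof of Corollary 1.* For $k\ge2$ we have $1/p\le1/(dv)$, so Theorem 1 matches Theorem 2 when $T\le dv_j$. For principal components,
$$\|\widehat B\widehat F-BF\|_F^2\le8r\|\mathcal E\|_2^2=O_p(p+T).$$
By (S.11), the loss is $O_p(1/T)$ for $T\le p$. This matches Theorem 2 when $T>dv_j$. ∎

*Proof of Proposition 1.* Let $s=\Omega_{rr}\in\{-1,1\}$, $J=8(r+2)$ and $\tau^2=c_0\min\{1,v^2/(pd)\}$. Let $\psi_1,\dots,\psi_J$ be fixed smooth bumps with disjoint supports in $(0,1)$. For each such $\psi$, bend the plate by changing the first and last columns of $B^\circ$:
$$B_{i,r}=B^\circ_{i,r}+\tau\psi(B^\circ_{i,1}),\qquad B_{i,1}=B^\circ_{i,1}-s\tau N^{-2}B^\circ_{i,r}\psi'(B^\circ_{i,1}).$$
In the coordinates $\bar z$, this map has Jacobian $I+O(1/N)$ and moves each $\bar x_i$ by $O(1/N)$. So the new model is in $\Xi$.

For a pair $(i,l)$, let $x$ and $w$ be the differences of the first and last coordinates of $\bar z$ before bending. With $\psi'$ evaluated at $B^\circ_{i,1}$, they become
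$$x-s\tau N^{-1}\psi'w+O(\tau N^{-2}|x|),\qquad w+\tau N^{-1}\psi'x+O(\tau N^{-2}x^2).$$
The terms of order $N^{-1}$ cancel in $x^2+sw^2$. Hence $\theta_{il}$ changes by $O\{\tau N^{-2}(1+x^2)\}$. Summing against the Gaussian decay of $\sigma'$, the divergence between the two laws of $A$ is at most $Cpd\tau^2/v^2\le Cc_0$. For small $c_0$, their total variation distance is at most $1/4$.

The $J$ vectors $(\psi_j(B^\circ_{i,1}))_{i\le p}$ are orthogonal, with squared norms of order $p$. The span of $\mathcal V(A)$ and the last column of $B^\circ$ has dimension at most $r+2$. So at most $2(r+2)=J/4$ of these vectors have more than half their squared norm in that span.

Under the unbent law, there is therefore a $j$ whose bent last column has squared distance at least $c\tau^2p$ from $\mathcal V(A)$ with probability at least $3/4$. Under the law bent by $\psi_j$, this probability is at least $1/2$. ∎
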